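# How Long Can Loss Minimization Avoid Multicalibration? – Turnpikes and Unlucky Network Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $n$ units that minimizes the squared loss is $\gamma$-multicalibrated against all networks with $k$ units, unless $n$ is one of $O(k/\gamma^2)$ unlucky sizes. Błasiok, Gopalan, Hu, Kalai and Nakkiran proved this bound and asked whether it can be improved. Tightness was known only for juntas. We treat the size of a network as the time of an optimal control problem, so that the bound becomes a turnpike property, and we determine how long the turnpike can be avoided. For ReLU networks of arbitrary depth and weights, the worst-case number of unlucky sizes is $(1+o(1))\,k/(4\gamma^2)$, and these sizes can be arbitrarily large. For early-exit networks trained on the sum of their exit losses, the worst-case number of exits that are not multicalibrated is $\Theta(k/\gamma^4)$. The lower bounds are unconditional. They rest on a direct-sum inequality that reduces training on suitable data to a scheduling problem.

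## 1 Introduction

Neural networks are trained by minimizing a loss, but their predictions are often held to a further standard: they should be unbiased on every subpopulation that a simple test can single out. Multicalibration formalizes this requirement (Hébert-Johnson et al., 2018), and it is usually enforced by repeated auditing and correction. Błasiok et al. (2024) showed that loss minimization alone almost always suffices. For all but $O(k/\gamma^2)$ sizes $n$, the best network with $n$ units passes every audit by a network with $k$ units, up to error $\gamma$.

They left open whether this count is optimal (Section 1.3 of their paper). They proved a matching lower bound for juntas, and noted that an improvement for networks would have to use further properties of networks. The obstacle to a lower bound is reuse. One must show that a task costing $k$ units still costs about $k$ *additional* units when $n\gg k$ units, with arbitrary real weights and connections, are already present.

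Our starting point is the analysis of early-exit ResNets by Püttschneider et al. (2026). They regard depth as time and the exit losses as stage costs. A comparison with a cheap trajectory then shows that only boundedly many exits have large loss, whatever the depth. This is a turnpike property. The theorem on unlucky sizes has the same form, with size as time and the multicalibrated predictors as the turnpike. Its tightness therefore becomes a design question: can ReLU networks be made to follow a control problem with a long transient? The same viewpoint raises the question for the stage-cost objective itself, where the answer turns out to be different.

We prove the following.

- **The open question is settled.** The worst-case number of unlucky sizes is $\Theta(k/\gamma^2)$ for every $k\ge4$ and small $\gamma$ (Theorem 4.3). It equals $(1+o(1))\,k/(4\gamma^2)$ as $k\to\infty$ and $\gamma\to0$ (Theorem 4.4).
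- **Large networks are not safe.** The unlucky sizes can be placed in prescribed windows, arbitrarily far out, and one fixed auditor detects all of them (Theorem 4.4).
- **Joint training has a longer transient.** A jointly trained network has $O(k/\gamma^4)$ exits that are not multicalibrated, independently of its size (Theorem 3.3). This order is attained (Theorem 4.5).
- **The longer transient can be repaired.** Inserting $O(k/\gamma^2)$ units multicalibrates all later exits, with no loss in accuracy other than the delay (Theorem 3.2).

## 2 Preliminaries

We first fix the model and then state the property whose length we measure.

### 2.1 Multicalibration of ReLU Networks

Let $(x,y)\sim\mathcal D$ on $\mathbb R^d\times\{0,1\}$. A *network of size $n$* is a list of units $h_1,\dots,h_n$, where $h_i$ is the ReLU of an affine function of $(x,h_1,\dots,h_{i-1})$. Depth and weights are unrestricted. A *predictor of size $n$* is an affine function of these units, called the head, clipped to $[0,1]$. We write
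$$\mathcal L(f)=\mathbb E(y-f(x))^2,\qquad \mathrm{OPT}_n=\inf\{\mathcal L(f): f\text{ has size at most }n\}.$$

An *auditor* $c(x,v)$ is defined in the same way, with $k$ units, one more input $v$, and clipping to $[-1,1]$. A predictor is *$\gamma$-multicalibrated* if
$$\big|\mathbb E[(y-f(x))\,c(x,f(x))]\big|\le\gamma\quad\text{for all auditors }c.$$
It is *$\gamma$-multiaccurate* if this holds for the auditors that ignore $v$. Throughout, $0<\gamma\le1$. Our upper bounds concern multicalibration, and our lower bounds violate even multiaccuracy. Charging for the head or the clipping changes sizes by an additive constant and does not affect the asymptotics.

### 2.2 The Turnpike Property over Network Size

An optimal control problem has a turnpike if its optimal trajectories stay near a distinguished set at all but a bounded number of times, where the bound does not depend on the horizon (Dorfman et al., 1958; Faulwasser and Grüne, 2022). For us, this set consists of the $\gamma$-multicalibrated predictors.

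**Definition 2.1 (Unlucky size).** A size $n$ is *unlucky* if for every $\varepsilon>0$ some predictor of size $n$ with loss at most $\mathrm{OPT}_n+\varepsilon$ is not $\gamma$-multicalibrated. Let $\kappa(k,\gamma)$ be the supremum of the number of unlucky sizes over all $d$ and $\mathcal D$.

## 3 Optimal Control Theory for Multicalibration

Section 3.1 describes the control system. Sections 3.2 and 3.3 bound the time spent off the turnpike under its two natural objectives.

### 3.1 Growing a Network as Optimal Control

At time $n$, the state is the list $(h_1,\dots,h_n)$. The control consists of the weights of the next unit and of a head $f_n$ on the current state. Repeating an earlier head keeps the prediction fixed, so any predictor that has been reached can be held as a steady state.

Minimizing only the terminal cost $\mathcal L(f_n)$, for each horizon separately, gives $\mathrm{OPT}_n$. Minimizing the accumulated stage cost
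$$J_N=\sum_{n=0}^N\mathcal L(f_n)$$
is the joint training of an early-exit network with $N$ units. Following Püttschneider et al. (2026), we call a network *$\delta$-suboptimal* if its value of $J_N$ is within $\delta$ of the infimum.

One maneuver is available from every state off the turnpike. If $f$ is not $\gamma$-multicalibrated, then $k+4$ further units give a predictor with loss below $\mathcal L(f)-\gamma^2$ (Lemma A.1). We call this a *patch*.

### 3.2 Turnpikes in Separately Trained Networks

The next statement is the argument of Błasiok et al. (2024), with the constant tracked in our model.

**Proposition 3.1 (Turnpike under terminal cost).** $\kappa(k,\gamma)\le (k+4)/(4\gamma^2)$.

*Proof.* If $n$ is unlucky, patching gives $\mathrm{OPT}_n-\mathrm{OPT}_{n+k+4}\ge\gamma^2$. These differences are nonnegative for all $n$, and their sum is at most $(k+4)\mathrm{OPT}_0\le(k+4)/4$. ∎

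### 3.3 Turnpikes in Jointly Trained Networks

Under joint training, a patch helps some exits but delays all later ones. Püttschneider et al. obtain their comparison trajectory from an assumption that the loss can be driven to zero. We need no such assumption, because we build the comparison from the trained network itself.

**Theorem 3.2 (Comparison trajectory).** For every network with exits $f_0,\dots,f_N$ there are an integer $K\le(k+4)/(2\gamma^2)$ and a network with exits $f'_0,\dots,f'_{N+K}$ such that $f'_n\equiv\frac12$ for $n<K$, every $f'_{n+K}$ is $\gamma$-multicalibrated, and
$$\mathcal L(f'_{n+K})\le\mathcal L(f_n)-\tfrac{\gamma^2}{2}\,\mathbf 1\{f_n\text{ is not }\gamma\text{-multicalibrated}\}.$$

**Theorem 3.3 (Turnpike under stage cost).** For every $\mathcal D$ and $N$, a $\delta$-suboptimal network has at most
$$\frac{k+4}{\gamma^4}+\frac{2\delta}{\gamma^2}$$
exits that are not $\gamma$-multicalibrated.

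*Proof sketch.* Hold the best predictor found so far, and insert a patch only when it lowers the held loss by more than $\gamma^2/2$. This happens fewer than $1/(2\gamma^2)$ times. The resulting delay costs at most $K/4$ in the objective, while each bad exit yields a saving of $\gamma^2/2$. Appendix A proves both theorems. ∎

## 4 Matching Lower Bounds

We now construct data on which the control problem of Section 3.1 can be analyzed for all networks at once. Section 4.1 gives the construction, and the remaining subsections apply it.

### 4.1 Lock Architecture

Let $\Xi$ be a finite-valued random variable, the *secret*. Given $\Xi$, the label $y$ is independent of all other variables. Let $Z=(Z_j)_{j\in\mathcal I}$ be a bounded random vector that has a Lebesgue density given each value of $\Xi$.

The input has one block $x_j\in\mathbb R^{m_j}$, $m_j\ge2$, for each $j\in\mathcal I$. We call it the *lock* of size $m_j$ containing $Z_j$. Draw, independently of everything else, a uniform $s_j\in\{\pm1\}^{m_j}$ and a uniform $w_j$ in the unit ball of the hyperplane $\mathbf 1^\perp\subset\mathbb R^{m_j}$. Set
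$$x_j=s_j\odot\Big(2\cdot\mathbf 1+w_j+\frac{\nu Z_j}{m_j}\mathbf 1\Big),\tag{1}$$
where $\odot$ is the entrywise product and $\nu>0$ is small enough that $\nu|Z_j|\le\frac12$.

Then $\|x_j\|_1=2m_j+\nu Z_j$. Since $|t|=2t_+-t$, the value $Z_j$ is an affine function of the $m_j$ units $(x_{j,i})_+$ and the unit $(\sum_ix_{j,i}+4m_j)_+$. Thus $m_j+1$ units open lock $j$.

To see that nothing much cheaper works, regard $s_j$ as a vector of $\mathbb R^d$ supported on block $j$. For a subspace $V\subseteq\mathbb R^d$, define the set of *open locks*
$$\tau(V,s)=\Big\{j:\ \textstyle\sum_i\mu_is_i\in V\text{ for some }\mu\in\mathbb R^{\mathcal I}\text{ with }\mu_j\ne0\Big\}.$$
This set increases with $V$.

**Lemma 4.1 (Closed locks are invisible).** For every $\eta>0$, all sufficiently small $\nu$ have the following property. For every network with exits $f_0,f_1,\dots$ there are subspaces $V_0\subseteq V_1\subseteq\cdots$ with $\dim V_n\le n$ such that the following holds for each $n$. Let $x^\circ$ be given by (1), with $Z_j$ replaced by $0$ for all $j\notin\tau(V_n,s)$. Given any value of $(s,\Xi)$, the laws of $f_n(x)$ and $f_n(x^\circ)$ differ by at most $\eta$ in total variation.

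**Lemma 4.2 (Direct sum).** For every subspace $V$ and every $B\subseteq\mathcal I$,
$$\mathbb P\big(B\subseteq\tau(V,s)\big)\le2^{\,\dim V-\sum_{j\in B}(m_j-1)}.$$

*Proof sketch.* The first $n$ units see $x$ through $n$ linear forms. These forms cannot distinguish a change in a closed lock from a tiny shift of the noise. For the second lemma, expose the sign vectors one block at a time. Each open lock either uses up dimensions or requires an unlikely coincidence. The proofs are in Appendix B. ∎

The two lemmas reduce training to a finite control problem. Its state is the set of open locks, and opening lock $j$ takes about $m_j$ time steps.

### 4.2 Can Any Small Network Be Multiaccurate?

The first application is the network analogue of the junta bound of Błasiok et al., and it uses their majority function.

**Theorem 4.3 (All small sizes can fail).** There is an absolute constant $c_0>0$ such that for all $k\ge4$ and $\gamma\le1/45$ there is a distribution on which no predictor of size at most $c_0k/\gamma^2$ is $\gamma$-multiaccurate. Hence $\kappa(k,\gamma)=\Theta(k/\gamma^2)$.

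*Proof sketch.* The label is the majority of $\Theta(\gamma^{-2})$ bits, each in a lock that an auditor can open. A small network leaves many of these locks closed, so its residual correlates with some bit. See Appendix C.1. ∎

### 4.3 How Many Sizes Can Be Unlucky, and Where?

The constant $1/4$ in Proposition 3.1 requires almost the whole initial loss to be spent in steps of almost exactly $\gamma^2$. Optimal networks can be forced to do this.

**Theorem 4.4 (Sharp count at prescribed positions).** Let $0<\zeta\le1/20$, $\gamma\le\zeta/4$, and $k\ge q:=\lceil\log_2(384/\zeta^2)\rceil$. There is an integer $T\ge(1-10\zeta)/(4\gamma^2)$ with the following property. For all integers $3\le n_1<\dots<n_T$ with gaps at least $k$, there are a distribution and a single auditor $c(x)$ such that, for every $t$, every predictor with
$$\text{size at most }n_t+k-q\qquad\text{and}\qquad\mathcal L(f)\le\mathrm{OPT}_{n_t}+\zeta^2\gamma^2/4$$
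satisfies $\mathbb E[(y-f(x))c(x)]>\gamma$.

All sizes in the $T$ disjoint windows $[n_t,n_t+k-q]$ are therefore unlucky. Together with Proposition 3.1, this gives
$$\boxed{\ \kappa(k,\gamma)=(1+o(1))\,\frac{k}{4\gamma^2}\ }$$
as $k\to\infty$ and $\gamma\to0$, at any relative rate.

*Proof sketch.* One cheap lock contains a bit that reduces the loss by slightly more than $\gamma^2$. Lock $t$ costs $n_t$ units and contains the $t$-th of a sequence of improving signals. Each improvement is worth slightly more than the cheap bit. In window $t$ the network cannot afford both lock $t$ and the cheap lock, so it gives up the cheap one. See Appendix C.2. ∎

### 4.4 Does Joint Training Lengthen the Transient?

**Theorem 4.5 (Exponent four is attained).** There are absolute constants $k_0,c_0>0$ such that for all $k\ge k_0$ and $\gamma\le1/288$ there are a distribution and a size $N$ with the following property. Every $\delta$-suboptimal network with $\delta\le c_0k/\gamma^2$ has at least $c_0k/\gamma^4$ exits that are not $\gamma$-multiaccurate.

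*Proof sketch.* There are $\Theta(\gamma^{-2})$ expensive locks of size $\Theta(k/\gamma^2)$, which must be opened in order. Each reduces the loss by $\Theta(\gamma^2)$. During each of the early stages, a cheap lock offers a correction, but the next expensive lock makes it obsolete. The correction benefits one stage and delays all later ones, so joint training declines it. See Appendix D. ∎

The tolerance on $\delta$ has the best possible order. Truncating the network of Theorem 3.2 to $N$ units increases $J_N$ by at most $K/4=O(k/\gamma^2)$ and leaves at most $K$ bad exits.

## 5 Related Work

**Multicalibration and loss minimization.** Hébert-Johnson et al. (2018) introduced multicalibration and the correction step that we call a patch; see also Kim et al. (2019) on multiaccuracy. The same step underlies the regularity lemma of Trevisan et al. (2009). The closest work is that of Błasiok et al. (2024), to whom the question, Proposition 3.1 and the majority instance are due. Their lower bound concerns juntas and does not cover networks.

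**Lower bounds through gadgets.** Replacing the variables of a junta instance by hard gadgets is a standard plan in complexity theory. Blanc et al. (2024) use it to prove tightness of the hardcore theorem for Boolean circuits. Parameter counting does not give additive costs for real-weighted networks, whose capacity grows superlinearly in the number of units (Bartlett et al., 2019). We use instead the familiar fact that $n$ units depend on $n$ linear forms, which makes a network a linear junta in the sense of De et al. (2019). The one-block step of Lemma 4.2 is Odlyzko's (1988) bound on the number of sign vectors in a subspace.

**Early exits and optimal control.** Training on a sum of exit losses goes back to Lee et al. (2015) and Teerapittayanon et al. (2016). Hu et al. (2019) compare such networks with separately trained ones. From Püttschneider et al. (2026) we take the stage-cost formulation, the comparison argument for $\delta$-suboptimal solutions, and the device of holding the best exit. Their results concern the training loss and confidence-based exiting, and do not address multicalibration.

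## 6 Conclusion

The bound of Błasiok et al. on the number of unlucky sizes cannot be improved for ReLU networks. The true count is asymptotically $k/(4\gamma^2)$, and no distribution-free size threshold excludes unlucky sizes. Joint training also has a multicalibration turnpike, but its transient can have length $k/\gamma^4$, because short-lived corrections are not worth the delay they cause.

It would be interesting to know the count when the input dimension is fixed, and the leading constant under joint training.

## Overview of Appendix

- Appendix A: the upper bounds.
- Appendix B: the two lemmas on locks.
- Appendix C: lower bounds for separate training.
- Appendix D: the lower bound for joint training.
- Appendix E: scope and limitations.

## A Turnpike Analysis of Joint Training

**Lemma A.1 (Patch).** Let $f$ be a head on some list of units, and suppose that it is not $\gamma$-multicalibrated. After appending $k+4$ units, there is a head with loss below $\mathcal L(f)-\gamma^2$.

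*Proof.* Auditors are closed under negation, so some auditor $c$ has $\omega:=\mathbb E[(y-f)c(x,f)]>\gamma$. Clipping $z$ to $[l,u]$ gives $l+(z-l)_+-(z-u)_+$. Thus two units make $f$ an affine function of the units, $k$ units evaluate the hidden part of $c(x,f)$, and two more clip its output. Take the clipped value of $f+\omega c$ as the new head. Clipping does not increase the loss, so the new loss is at most $\mathcal L(f)-2\omega^2+\omega^2$. ∎

*Proof of Theorem 3.2.* Call a predictor *bad* if it is not $\gamma$-multicalibrated. We maintain a predictor $g$, initially $g\equiv\frac12$, which has loss $\frac14$. For $n=0,\dots,N$, append the original unit $h_n$ (if $n\ge1$) and perform three steps.

1. If $f_n$ is not bad and $\mathcal L(f_n)<\mathcal L(g)$, set $g=f_n$.
2. If $f_n$ is bad and $\mathcal L(g)>\mathcal L(f_n)-\gamma^2/2$, replace $g$ by a patch of $f_n$.
3. While $g$ is bad, replace it by a patch of itself.

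The value $\mathcal L(g)$ never increases, and each patch lowers it by more than $\gamma^2/2$. Hence there are fewer than $1/(2\gamma^2)$ patches. Let $K$ be the total number of inserted units.

After round $n$, the predictor $g$ is not bad and satisfies the asserted loss bound. It uses only the first $n+K$ units of the new list, so we take it as $f'_{n+K}$. ∎

*Proof of Theorem 3.3.* Let $b$ be the number of bad exits. If $N<K$, then $b\le K$. Otherwise, truncate the network of Theorem 3.2 to $N$ units and call its objective $J'_N$. At least $b-K$ bad exits have index at most $N-K$, and losses are nonnegative. Therefore
$$J_N-\delta\le J'_N\le\frac K4+J_N-\frac{\gamma^2}2(b-K).$$
In both cases,
$$b\le K+\frac K{2\gamma^2}+\frac{2\delta}{\gamma^2}\le\frac{k+4}{\gamma^4}+\frac{2\delta}{\gamma^2}.\qquad∎$$

## B Analysis of Locks

### B.1 Closed Locks Are Invisible

*Proof of Lemma 4.1.* For an orthogonal matrix $A\in O(d)$, let $A_r$ consist of its first $r$ rows. By Gram–Schmidt, every network has an $A$ such that, for all $n$, its first $n$ units depend on $x$ only through $A_{\min(n,d)}x$.

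Since $O(d)$ is compact, it suffices to prove the following for each $\bar A\in O(d)$. For all $A$ near $\bar A$ and all small $\nu$, the conditional laws of $A_rx$ and $A_rx^\circ$ are $\eta$-close, where $x^\circ$ is defined using the row space $V$ of $\bar A_r$. The row spaces of $\bar A_{\min(n,d)}$ then serve as the nested subspaces $V_n$. There are finitely many choices of $r$, $s$ and the value of $\Xi$, so we fix them. The case $r=0$ is trivial.

Put $\tau=\tau(V,s)$, $\hat s_j=s_j/m_j$, $\tilde w=s\odot w$, and $\mathcal N=\operatorname{span}\{s_j:j\in\mathcal I\}^\perp$. Then
$$x=2\sum_js_j+\tilde w+\nu\sum_jZ_j\hat s_j,$$
and $(\tilde w,Z)$ has a density on $\mathcal N\times\mathbb R^{\mathcal I}$ that does not depend on $\nu$ or $A$.

Let $j\notin\tau$. By the definition of $\tau$, every vector in $V\cap\mathcal N^\perp$ is orthogonal to $s_j$. Hence $\hat s_j\in V^\perp+\mathcal N$, so some $g_j\in\mathcal N$ satisfies $\bar A_r\hat s_j=\bar A_rg_j$.

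It follows that $\bar A_r$ maps $\mathcal N':=\mathcal N\oplus\operatorname{span}\{\hat s_i:i\in\tau\}$ onto $\mathbb R^r$. For $A$ near $\bar A$, the restriction of $A_r$ to $\mathcal N'$ therefore has a right inverse of uniformly bounded norm. Apply this inverse to $A_r(\hat s_j-g_j)$, which tends to zero as $A\to\bar A$. We obtain
$$A_r\hat s_j=A_r\Big(g'_j+\sum_{i\in\tau}\epsilon_{ij}\hat s_i\Big),$$
where $g'_j\in\mathcal N$ stays bounded and $\epsilon_{ij}\to0$. Consequently
$$A_rx=A_r\Big(2\sum_js_j+\tilde w'+\nu\sum_{i\in\tau}Z'_i\hat s_i\Big),$$
with
$$\tilde w'=\tilde w+\nu\sum_{j\notin\tau}Z_jg'_j,\qquad Z'_i=Z_i+\sum_{j\notin\tau}\epsilon_{ij}Z_j.$$
The same expression without primes is $A_rx^\circ$.

The linear map $(\tilde w,Z)\mapsto(\tilde w',Z'_\tau,Z_{\mathcal I\setminus\tau})$ tends to the identity as $\nu\to0$ and $A\to\bar A$. The images of a fixed density under such maps converge to it in $L^1$. This is clear for continuous compactly supported functions, and follows in general by approximation. Hence the two laws are eventually $\eta$-close. ∎

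### B.2 The Direct-Sum Inequality

*Proof of Lemma 4.2.* For a subspace $W\subseteq\bigoplus_{j\in B}\mathbb R^{m_j}$, let $\mathcal E(W,B)$ be the event that $W$ contains a vector $\sum_{j\in B}\mu_js_j$ with all $\mu_j\ne0$.

Suppose that $B\subseteq\tau(V,s)$. The subspace $\{\mu:\sum_i\mu_is_i\in V\}$ lies in none of the hyperplanes $\{\mu_j=0\}$, $j\in B$, so it contains a vector outside all of them. Thus $\mathcal E(W,B)$ holds for the projection $W$ of $V$ onto the blocks in $B$. It remains to show
$$\mathbb P(\mathcal E(W,B))\le2^{\dim W-\sum_{j\in B}(m_j-1)}.$$

We use induction on $|B|$, the empty case being trivial. Fix $j\in B$, let $\pi_j$ be the projection onto block $j$, and put $r=\dim\pi_jW$. The event requires $s_j\in\pi_jW$. Some $r$ coordinates determine the elements of $\pi_jW$, so this has probability at most $2^{r-m_j}$.

Given such an $s_j$, the space $\{v\in W:\pi_jv\in\mathbb Rs_j\}$ has dimension $\dim W-r+1$. Its projection $W'$ onto the other blocks must satisfy $\mathcal E(W',B\setminus\{j\})$. The remaining signs are independent of $s_j$, so induction bounds the total probability by
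$$2^{r-m_j}\cdot2^{\dim W-r+1-\sum_{i\in B\setminus\{j\}}(m_i-1)}.$$
This is the claimed bound. ∎

### B.3 Conventions for the Applications

A *plain lock* for a secret value $\xi\in[-1,1]$ contains $Z=\xi+\lambda u$, where $\lambda>0$ is small and $u$ is independent and uniform on $[-1,1]$. If the lock has size $k-1$, then the clipped value of $Z$ is an auditor with $k$ units. It differs from $\xi$ by at most $\lambda$.

In each construction, $\lambda$ and $\eta$ are chosen after all other parameters, and $\nu$ is then taken from Lemma 4.1. We write $o(1)$ for terms that vanish as $\lambda,\eta\to0$, uniformly over networks.

Let $O$ be a function of $(s,\Xi)$. Suppose that $\tilde f$ is a function of $(s,O)$ and of noise independent of $(s,\Xi,y)$. Put $\hat F=\mathbb E[y\mid s,O]$ and $e=\mathbb E(\tilde f-\hat F)^2$. Orthogonality and Cauchy–Schwarz give, for every random variable $\xi$ with $|\xi|\le1$,
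$$\mathcal L(\tilde f)=\tfrac14-\mathbb E(\hat F-\tfrac12)^2+e,\qquad\mathbb E[(y-\tilde f)\xi]\ge\mathbb E[(y-\hat F)\xi]-\sqrt e.\tag{2}$$
When all locks are plain, this applies to $\tilde f=f(x^\circ)$, with $O$ the secret values in the open locks. By Lemma 4.1, passing from $f$ to $\tilde f$ changes losses and correlations with secret values by $o(1)$.

## C Lower Bounds for Separate Training

### C.1 All Small Sizes Can Fail

*Proof of Theorem 4.3.* Let $T$ be the largest odd integer at most $(45\gamma)^{-2}$. Put independent uniform signs $\xi_1,\dots,\xi_T$ into plain locks of size $k-1$, and let $y=\mathbf 1\{\sum_j\xi_j>0\}$. By Wallis's inequality,
$$\mathbb E[y\xi_j]=2^{-T}\binom{T-1}{(T-1)/2}\ge\frac1{\sqrt{2\pi T}}.$$

Let $f$ have size $n\le(k-2)T/16$, and put $\tau=\tau(V_n,s)$. Summing Lemma 4.2 over the $2^T$ possible values of $\tau$ gives $\mathbb E\,2^{(k-2)|\tau|}\le2^{n+T}$. By Jensen's inequality and $k\ge4$,
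$$\mathbb E|\tau|\le\frac{n+T}{k-2}\le\frac9{16}T.$$
Given $s$, the variable $\tilde f=f(x^\circ)$ is independent of $\xi_j$ for $j\notin\tau$. Also, $\tau$ is independent of the $\xi_j$. Hence
$$\sum_j\mathbb E[\tilde f\xi_j]=\mathbb E\Big[(\tilde f-\tfrac12)\sum_{j\in\tau}\xi_j\Big]\le\tfrac12\sqrt{\mathbb E|\tau|}\le\tfrac38\sqrt T.$$
So some $j$ satisfies
$$\mathbb E[(y-\tilde f)\xi_j]\ge\frac{(2\pi)^{-1/2}-3/8}{\sqrt T}>\frac1{42\sqrt T}\ge\frac{45}{42}\gamma.$$
For small $\lambda$ and $\eta$, the auditor that opens lock $j$ therefore has correlation above $\gamma$ with $y-f$. Finally, $T\ge(45\gamma)^{-2}/3$ and $k-2\ge k/2$, so $(k-2)T/16\ge c_0k/\gamma^2$. ∎

### C.2 The Sharp Count

*Proof of Theorem 4.4.* Set
$$b=\frac\gamma{1-3\zeta},\qquad T=\Big\lfloor\frac{(\frac12-b)^2}{(1+\zeta)b^2}\Big\rfloor,\qquad\theta=\frac{(\frac12-b)^2}T.$$
Since $b\le\zeta/2$, we have
$$T\ge\frac{(1-\zeta)^3(1-3\zeta)^2}{4\gamma^2}-1\ge\frac{1-10\zeta}{4\gamma^2},\qquad(1+\zeta)b^2\le\theta\le4b^2.$$

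**The distribution.** Let $\xi_0$ and $\xi_1$ be independent uniform signs. For $1\le t<T$, obtain $\xi_{t+1}$ by multiplying $\xi_t$ by an independent sign with mean $\sqrt{t/(t+1)}$. Then $\mathbb E[\xi_T\mid\xi_1,\dots,\xi_t]=\sqrt{t/T}\,\xi_t$. Let
$$\mathbb P(y=1\mid\Xi)=\tfrac12+(\tfrac12-b)\xi_T+b\xi_0.$$
Put $\xi_0$ into a plain lock of size $k-1$, and put $\xi_t$ into a plain lock of size $n_t-1$. The auditor $c$ opens lock $0$.

The head $\frac12+(\frac12-b)\sqrt{t/T}\,Z_t$ uses $n_t$ units, so
$$\mathrm{OPT}_{n_t}\le\tfrac14-t\theta+o(1).\tag{3}$$

**What a network can open.** Let $f$ satisfy the hypotheses, with size $n\le n_t+k-q$, and put $\tau=\tau(V_n,s)$. Let $J$ be the largest positive index in $\tau$, or $0$ if there is none. Put $I=\mathbf 1\{0\in\tau\}$ and $p=\mathbb E I$. Lemma 4.2 gives
$$\mathbb P(t+i\in\tau)\le2^{2-q-(i-1)k}\quad(i\ge1),\qquad\mathbb P(\{0,t\}\subseteq\tau)\le2^{4-q}.$$
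The first bound implies $\mathbb P(J>t)\le\mathbb E(J-t)_+\le2^{4-q}$. Combining it with the second gives $\mathbb P(J<t)\ge p-2^{5-q}$. Therefore
$$\mathbb EJ\le t-p+3\cdot2^{4-q}.\tag{4}$$

**The cheap lock stays closed.** In (2) we have
$$\hat F=\tfrac12+(\tfrac12-b)\sqrt{J/T}\,\xi_J+Ib\xi_0,\qquad\mathbb E(\hat F-\tfrac12)^2=\theta\,\mathbb EJ+b^2p.$$
Combine this with (3), (4) and the assumed bound on $\mathcal L(f)$:
$$e+p(\theta-b^2)\le3\cdot2^{4-q}\theta+\tfrac14\zeta^2\gamma^2+o(1)\le\tfrac34\zeta^2b^2+o(1).$$
The last step uses $\theta\le4b^2$ and $2^q\ge384/\zeta^2$. For small $\lambda$ and $\eta$, it follows that $p\le\zeta$ and $\sqrt e\le\zeta b$.

Since $\mathbb E[(y-\hat F)\xi_0]=b(1-p)$, the second part of (2) gives
$$\mathbb E[(y-f)c]\ge b(1-2\zeta)-o(1)>b(1-3\zeta)=\gamma.\qquad∎$$

## D Lower Bound for Joint Training

This appendix proves Theorem 4.5. Let $R$ be the largest multiple of $8$ with $R\le1/(36\gamma)$, so that $R\ge1/(72\gamma)$. Put
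$$a=\frac1{4R},\quad T=R^2,\quad H=\frac T2,\quad m=k-1,\quad M=\frac{mT}{32},\quad Q=M+11,\quad N=2TQ.$$
Then $a\ge9\gamma$ and $a^2T=\frac1{16}$. For large $k_0$ we also have $2m\le Q\le mT/16$.

### D.1 The Distribution

The secret consists of independent uniform signs $\beta_0$ and $\alpha_j,\beta_j$ for $1\le j\le T$. They drive a stopped walk,
$$S_0=\tfrac12,\qquad\chi_j=\mathbf 1\{0<S_{j-1}<1\},\qquad S_j=S_{j-1}+a\chi_j(\alpha_j+\beta_j).$$
The walk stays on the multiples of $1/(2R)$ in $[0,1]$. Set $\mathbb P(y=1\mid\Xi)=S_T$.

Write $\rho_j=\mathbb E\chi_j$ and $\rho_0=0$. Since $\mathbb E(S_T-\frac12)^2\le2a^2T=\frac18$, the walk is absorbed with probability at most $\frac12$. Hence $\rho_j\ge\frac12$ for $j\ge1$.

There are two kinds of locks.

- For $1\le j\le H$, *cheap lock $j$* is a plain lock of size $m$ for $\xi_j=(\beta_j-\alpha_j)/2$.
- For $1\le t\le T$, let $\sigma_t\in\{0,1,2,3\}$ encode $(\beta_{t-1},\alpha_t)$. *Main lock $t$* has size $M$ and contains $Z_t=p_{t-1}+\lambda(\sigma_t+p_t)$. Here $p_0=0$, and the pads $p_1,\dots,p_T$ are independent and uniform on $[0,\frac12]$.

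The map from the pads to $(Z_t)$ is triangular and invertible, so the density condition of Section 4.1 holds.

Define $F_0=\frac12$ and $F_t=S_{t-1}+a\chi_t\alpha_t$. We have $\mathbb E[\alpha_j+\beta_j\mid\xi_j]=0$, so the walk remains a martingale after conditioning on all the $\xi_j$. Consequently, for $P\subseteq\{1,\dots,H\}$,
$$\mathbb E\big[y\mid\sigma_1,\dots,\sigma_t,(\xi_j)_{j\in P}\big]=\begin{cases}S_t,&t\in P,\\F_t,&t\notin P.\end{cases}\tag{5}$$
Put $G_t=\mathbb E(F_t-\frac12)^2$. Orthogonality of the increments gives
$$g_t:=G_t-G_{t-1}=a^2(\rho_{t-1}+\rho_t),\qquad\mathbb E(S_t-\tfrac12)^2=G_t+a^2\rho_t.$$

### D.2 A Comparison Network

We compute $F_t$ from the previous stages with $Q$ further units.

First, $M+1$ units give $Z_t$, and hence $v=\sigma_t+p_t$. Six units give
$$\mathbf 1\{\sigma_t\ge i\}=2(v-i+\tfrac12)_+-2(v-i)_+,\qquad i=1,2,3.$$
Now $\beta_{t-1}$, $\alpha_t$ and $p_t$ are affine functions of the units.

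Next, $\chi\alpha=2(\alpha+\chi-1)_+-\chi$ for $\chi\in\{0,1\}$ and $\alpha\in\{\pm1\}$. So one unit gives $\chi_{t-1}\beta_{t-1}$, and hence $S_{t-1}$. Two units give
$$\chi_t=1-(1-2RS_{t-1})_+-(1-2R(1-S_{t-1}))_+,$$
and one more gives $\chi_t\alpha_t$.

Let exit $n$ output $F_{\min(T,\lfloor n/Q\rfloor)}$. The total gain $\sum_{n=0}^N(\frac14-\mathcal L)$ of this network is
$$\Gamma=\sum_{t=1}^Tg_t\,(N+1-tQ).$$

### D.3 Reduction to a Schedule

Fix a $\delta$-suboptimal network and put $\tau_n=\tau(V_n,s)$. Let $t_n$ be the largest $t$ such that main locks $1,\dots,t$ all belong to $\tau_n$. Let $P_n$ be the set of cheap locks in $\tau_n$. Both increase with $n$.

The main locks beyond the first closed one are useless. Indeed, suppose that $t=t_n<T$, and replace $\sigma_j$ by $0$ for all $j>t$. Shift each pad $p_j$ by $\phi_j$, where $\phi_j=0$ for $j\le t$, $\phi_T=0$, and
$$\phi_{j-1}=\lambda(\sigma_j-\phi_j)\qquad(j=T,\dots,t+2).$$
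This restores every $Z_j$ except $Z_{t+1}$, which is in a closed lock. For $\lambda\le\frac12$, the shifts satisfy $|\phi_j|\le6\lambda$. They therefore change the law of the pads by at most $12T\lambda$ in total variation.

Let $\tilde f_n$ be $f_n(x^\circ)$, evaluated with $\sigma_j$ replaced by $0$ in the main locks $j>t_n$. Given $(s,\Xi)$, its law is within $o(1)$ of that of $f_n(x)$. Formula (2) applies to it, with $O=(\sigma_1,\dots,\sigma_{t_n},(\xi_j)_{j\in P_n})$. Write $\hat F_n$ and $e_n$ for the resulting quantities. By (5),
$$\tfrac14-\mathcal L(f_n)=\mathbb EX_n-e_n+o(1),\qquad X_n=G_{t_n}+a^2\rho_{t_n}\mathbf 1\{t_n\in P_n\}.\tag{6}$$

Define
$$\Lambda=11T+\max_{0\le n\le N}\Big(\sum_{j\in\tau_n}m_j-n\Big).$$
The maximum is nonnegative because $\tau_0$ is empty. There are $3T/2$ locks. Summing Lemma 4.2 over $n$ and over the values of $\tau_n$ gives $\mathbb E\,2^{\Lambda-11T}\le(N+1)3^{3T/2}$. Hence
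$$\mathbb E\Lambda\le14T+\log_2(N+1)\le10^{-4}Q.\tag{7}$$
The last inequality holds once $k_0$ is large, since $T\le32Q/m$ and $Q\ge2m$.

Let $n_t$ be the first $n\le N$ with $t_n\ge t$, and put $n_t=N+1$ if there is none. Let $C$ be the set of $j$ such that $t_n=j\in P_n$ for some $n$. These are the cheap locks that are open while they are useful. Define the delays $D_t=n_t-tQ+\Lambda$. We claim that
$$D_t\ge m\,\big|C\cap\{1,\dots,t-1\}\big|.\tag{8}$$
If $n_t\le N$, then $\tau_{n_t}$ contains $t$ main locks and every cheap lock $j\in C$ with $j<t$, so (8) follows from the definition of $\Lambda$. Otherwise, $D_t\ge TQ\ge mH$.

### D.4 Corrections Are Not Worth Their Delay

We have $\sum_nG_{t_n}=\sum_tg_t(N+1-n_t)$. Moreover, $t_n=j$ holds for exactly $n_{j+1}-n_j\le Q+D_{j+1}$ exits. Therefore, for every $s$,
$$\begin{aligned}\Gamma-\sum_nX_n&\ge\sum_tg_t(D_t-\Lambda)-a^2\sum_{j\in C}\rho_j(Q+D_{j+1})\\&\ge\frac{a^2}2\sum_tD_t-a^2Q|C|-2a^2T\Lambda.\end{aligned}$$
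The second line uses $D_t\ge0$, $g_t-a^2\rho_{t-1}=a^2\rho_t\ge a^2/2$, and $g_t\le2a^2$.

Applying (8) to all $t>H$ gives $\sum_tD_t\ge(T/2)m|C|\ge8Q|C|$. Hence
$$\Gamma-\sum_nX_n\ge\frac{a^2}4\sum_tD_t+a^2Q|C|-2a^2T\Lambda.$$

Choose $c_0$ so small that $\delta\le5\cdot10^{-4}a^2TQ$. This is possible because $a^2TQ=Q/16=\Omega(k/\gamma^2)$. The trained network has total gain at least $\Gamma-\delta$. Taking expectations and using (6) and (7), we obtain, for small $\lambda$ and $\eta$,
$$\mathbb E\Big[\frac{a^2}4\sum_tD_t+a^2Q|C|\Big]+\sum_ne_n\le a^2\Delta,\qquad\Delta:=8\cdot10^{-4}\,TQ.\tag{9}$$

### D.5 Counting the Bad Exits

Consider the $TQ/2$ exits $n$ for which $t:=\lfloor n/Q\rfloor$ lies in $\{1,\dots,H\}$. Let $\mathcal E_n$ be the event that $t_n=t$ and $t\notin P_n$.

Among the $Q$ exits with a given $t$, at most $D_t$ have $t_n<t$, and at most $\Lambda$ have $t_n>t$. The others satisfy $\mathcal E_n$ unless $t\in C$. By (7) and (9),
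$$\sum_n\mathbb P(\mathcal E_n^c)\le\mathbb E\Big[\sum_tD_t+Q|C|+H\Lambda\Big]\le5\Delta.$$
So at most $20\Delta$ of these exits have $\mathbb P(\mathcal E_n)<\frac34$. By (9), at most $256\Delta$ have $e_n>a^2/256$. Since $276\Delta<TQ/4$, at least $TQ/4$ exits have neither defect.

Fix such an exit. We have $\mathbb E[y\xi_t]=\mathbb E[S_t\xi_t]=0$, because $(\alpha_t+\beta_t)\xi_t=0$. Given $s$, there are three cases.

- If $t_n<t$, then $\hat F_n$ is independent of $\xi_t$, so $\mathbb E[\hat F_n\xi_t\mid s]=0$.
- If $t_n>t$, or $t_n=t\in P_n$, then $O$ determines $\xi_t$, so $\mathbb E[\hat F_n\xi_t\mid s]=\mathbb E[y\xi_t]=0$.
- On $\mathcal E_n$, we have $\hat F_n=F_t$, and $\mathbb E[F_t\xi_t]=a\rho_t\mathbb E[\alpha_t\xi_t]=-a\rho_t/2$.

Thus (2) gives
$$\mathbb E[(y-\tilde f_n)\xi_t]\ge\frac{a\rho_t}2\,\mathbb P(\mathcal E_n)-\sqrt{e_n}\ge\frac{3a}{16}-\frac a{16}\ge\frac98\gamma.$$
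For small $\lambda$ and $\eta$, the auditor that opens cheap lock $t$ shows that $f_n$ is not $\gamma$-multiaccurate. The number of such exits is at least $TQ/4\ge mT^2/128=\Omega(k/\gamma^4)$. This proves Theorem 4.5. ∎

## E Scope and Limitations

All results concern the population squared loss, and size is the number of units. Like the theorem of Błasiok et al., they put no restriction on the input dimension or the weights, and the lower bounds use this freedom. Their input dimension is at least of the order of the sizes shown to fail, and opening a lock needs weights of order $1/\nu$. They do not determine the count in fixed dimension or under norm constraints.

The leading constant in Theorem 4.4 is asymptotic in $k$ and $\gamma$. Theorem 4.5 requires $k$ to exceed an absolute constant and determines only the order of growth. The constructions are worst-case, and we make no claim about how often unlucky sizes occur on natural data.
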